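# When delays can be outrun: the exact worst-case limit of delay compensation in Lipschitz multi-agent systems with private models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a multi-agent system with known constant communication delays can reproduce, in real time, the trajectory it would follow without delays. The agents have private nonlinear models of dimension $n$, with a known equilibrium, bounded initial states, and known Lipschitz gains in the maximum norm. The directed graph is arbitrary, and time is continuous or discrete.

We give an explicit function $E_i(t)$ of the gains and delays that separates two regimes at each fixed time $t$. Every worst-case error above $E_i(t)$ is attained at agent $i$ with $O(n)$ bits. Every deterministic protocol with an error below $E_i(t)$ needs $2^{\Omega(n)}$ bits.

For strongly connected couplings (with some delay of at least two steps in discrete time), we compute the exponential rate $\kappa$ of $E_i(t)$. Asymptotic compensation, uniformly in $n$ and with a load subexponential in $n$, is then possible if $\kappa<0$ and impossible if $\kappa>0$. For undamped continuous-time agents with total coupling gain $L$ and common delay $\tau$, the threshold is $L\tau=1/e$. In discrete time, we also obtain bounds that depend only polynomially on the horizon. All lower bounds are worst-case over the Lipschitz class.

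**Keywords:** Nonlinear multi-agent systems; communication delays; predictor design; communication complexity.

## 1. Introduction

### 1.1 On the compensation of communication delays

**From input delays to network delays.** The Smith predictor [1], the Artstein reduction [2] and their nonlinear extensions [3] remove an input delay by running a model of the plant forward. In a multi-agent system (MAS), no agent holds the whole model. Each prediction depends on the predictions of the neighbors, and these arrive late. Uncompensated delays can destabilize consensus [4], slow the collective motion [5] and destroy periodic agreement trajectories [6].

**Outflow prediction.** Fang, Diagne and Zhu [7] let each sender transmit a window of its own future values. For linear distributed observers in discrete time on an acyclic graph, their predictions become exact after finitely many steps. The plant models stay local, and the load is linear in the observer dimension. They also identify two obstacles. A cycle makes the required predictions depend on one another without end, and continuous time calls for a continuum of future values. Both arguments concern one architecture. They leave open what an arbitrary protocol can achieve, and at what load.

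### 1.2 Relaxation methods and communication limits

**Waveform relaxation.** Solving a coupled system by repeatedly exchanging trajectories is a classical method [8], also in asynchronous form [9]. Our predictor is this method run against the clock. Its error is a sum over long walks, as in Lieb–Robinson bounds [10], and its rate is analogous to a velocity-dependent Lyapunov exponent [11]. Lyapunov exponents have also been related to the conditioning of parallel-in-time solvers [12]. These works give no lower bounds for general protocols.

**Limits on control over networks.** Data-rate theorems bound the bit rate needed for stabilization [13] or state estimation [14]. In decentralized control, communicating faster than the plant propagates makes synthesis convex [15]. The difficulty studied here has a different source: the model itself is distributed.

**Communication complexity.** Pointer chasing shows that saving rounds can be expensive [16, 17], also in networks [18]. Fixed points of compositions of private Lipschitz maps can require exponentially many bits [19, 20]. We borrow the round-by-round adversary from the first line of work, and the idea of storing large tables in Lipschitz maps from the second. The new step is a construction in which all late walks add up with one hidden sign. This makes the lower bound equal to the relaxation error.

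### 1.3 Contributions

The results concern deterministic protocols and the Lipschitz class of Section 2.

- **The exact limit on every directed graph.** In both time domains, at a fixed horizon, the load jumps from $O(n)$ to $2^{\Omega(n)}$ when the required error crosses $E_i(t)$ (Theorem 1). Thus no encoding or extrapolation scheme of subexponential load improves on relaxation, even by a constant factor.

- **A sharp delay threshold.** Under the connectivity condition of Assumption 2, the sign of one spectral quantity $\kappa$ decides whether asymptotic compensation with subexponential load is possible, except when $\kappa=0$ (Theorem 2).

- **The price of passing the threshold.** In discrete time, under the same condition, an error $e^{\gamma t}$ costs $O(nt^3)$ bits if $\gamma>\kappa$. If $\gamma<\kappa$, it costs $2^{\Theta(n)}$ bits, up to polynomial factors in $t$, along an arithmetic progression of horizons (Theorem 3).

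- **Predictor feedback on cyclic graphs.** If $\kappa<0$ and each agent is contractive for fixed neighbor inputs, the compensated network converges exponentially to the delay-free trajectory (Theorem 4).

Section 2 formulates the problem, and Section 3 constructs the predictor. Section 4 proves its optimality. Section 5 derives the threshold and the feedback result. Examples and conclusions follow in Sections 6 and 7.

**Notation.** The maximum norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. In continuous time, $\mathbb T=[0,\infty)$ and $\delta x=\dot x$. In discrete time, $\mathbb T=\{0,1,\dots\}$ and $\delta x(r)=x(r+1)$. Positive constants $c,C$ may change between occurrences and never depend on $n$.

**Graph theory and definitions.** The graph has nodes $1,\dots,N$, at least one edge, and no self-loops. Agent $i$ receives from the agents $j\in\mathcal N_i$, with delays $\tau_{ij}>0$. The largest delay is $\tau_{\max}$. A walk $\pi$ may repeat nodes or be empty, and $\tau(\pi)$ is its total delay. The least delay of a walk from $j$ to $i$ is $d_{ij}$, with $d_{ii}=0$ and $d_{ij}=\infty$ if there is no such walk.

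## 2. Problem statement and motivation

### 2.1 Network dynamics and preliminaries

The delay-free network is
$$
\delta x_i=-a_ix_i+f_i\big(x_i,(x_j)_{j\in\mathcal N_i}\big),\qquad x_i\in\mathbb R^n, \tag{1}
$$
where $a_i\ge0$, and $a_i=0$ in discrete time. Given gains $\ell_{ij}\ge0$, let $\mathcal C_n$ be the class of networks satisfying
$$
f_i(0)=0,\qquad |x_i(0)|\le1,\qquad |f_i(x)-f_i(x')|\le\sum_{j\in\mathcal N_i\cup\{i\}}\ell_{ij}|x_j-x_j'|. \tag{2}
$$
The graph, the delays, $a_i$ and $\ell_{ij}$ are public. Only agent $i$ knows $(f_i,x_i(0))$.

**Assumption 1.** Every edge satisfies $\tau_{ij}=d_{ij}$. In discrete time, the delays are integers.

**Definition 1 (Protocol and load).** A *protocol* prescribes the signals that each agent $i$ sends at each time $b\in\mathbb T$, together with an estimate $\hat x_i(b)$. These are arbitrary functions of $(f_i,x_i(0))$ and of the signals sent to $i$ by each $j\in\mathcal N_i$ during $[0,b-\tau_{ij}]$.

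The *transcript* up to $t$ consists of all signals sent during $[0,t]$. The *load* is the binary logarithm of the number of transcripts that occur over $\mathcal C_n$. We write $B_i(n,t,\varepsilon)$ for the least load that guarantees $|\hat x_i(t)-x_i(t)|\le\varepsilon$ on $\mathcal C_n$, and set it to $\infty$ if no finite load does.

**Remark 1.** Sending $B$ bits at prescribed times has load at most $B$. The definition also counts information carried by timing. Local computation is free and instantaneous. The condition $\tau_{ij}=d_{ij}$ loses no generality, because a slow link can be replaced by relaying along a fastest walk without changing the number of transcripts.

Put $s_i=\ell_{ii}-a_i$. We use the standard comparison principle in the following form. Let $y,y'$ solve the $i$th equation of (1) with neighbor inputs that differ by at most $\phi_j(r)$. Then
$$
\psi(0)\ge|y(0)-y'(0)|,\quad \delta\psi\ge s_i\psi+\sum_{j\in\mathcal N_i}\ell_{ij}\phi_j
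\quad\Longrightarrow\quad |y-y'|\le\psi. \tag{3}
$$
This follows from Grönwall's inequality in continuous time and by induction in discrete time.

For $\mu\in\mathbb R$, let $M_\mu$ have diagonal entries $s_i$, entries $\ell_{ij}e^{\mu\tau_{ij}}$ for $j\in\mathcal N_i$, and zeros elsewhere. Let $\lambda(\mu)$ be its spectral abscissa in continuous time, and the logarithm of its spectral radius in discrete time. Define
$$
\kappa=\inf_{\mu\ge0}\{\lambda(\mu)-\mu\}. \tag{4}
$$
Finally, let $z^\mu$ solve $\delta z^\mu=M_\mu z^\mu$ with $z^\mu(0)=\mathbf 1$, and write $z=z^0$. Comparison of the whole network with the zero solution gives $|x_i(r)|\le z_i(r)$.

### 2.2 Motivation: two agents on a cycle

Let $\dot x_1=f_1(x_2)$ and $\dot x_2=f_2(x_1)$, with gain $L$ and delay $\tau$ on both edges. By time $t$, the agents can complete $\lfloor t/\tau\rfloor$ Picard iterations. The remaining error is at most
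$$
\sum_{k>t/\tau}\frac{(Lt)^k}{k!}.
$$
For $L\tau<1$, this behaves like $(eL\tau)^{t/\tau}$ up to subexponential factors. The predictions never become exact, but they improve faster than the target recedes if $eL\tau<1$.

The constant $1/e$ might seem to be a defect of Picard iteration, since the agents could also exchange derivatives or approximate models. We show that it belongs to the problem itself.

## 3. Predictor design

### 3.1 The weight of late walks

**Definition 2 (Critical error).** For $b<0$, put $w_i(\cdot\,;b)=z_i$. For $b\ge0$, define recursively
$$
\delta w_i(\cdot\,;b)=s_iw_i(\cdot\,;b)+\sum_{j\in\mathcal N_i}\ell_{ij}\,w_j(\cdot\,;b-\tau_{ij}),\qquad w_i(0;b)=0. \tag{5}
$$
The *critical error* is $E_i(t)=w_i(t;t)$.

To interpret it, assign a weight $\alpha_\pi(r)\ge0$ to every walk. For the empty walk at $i$, let $\delta\alpha_\pi=s_i\alpha_\pi$ and $\alpha_\pi(0)=1$. If $\pi$ is $\pi'$ followed by the edge from $j$ to $i$, let $\delta\alpha_\pi=s_i\alpha_\pi+\ell_{ij}\alpha_{\pi'}$ and $\alpha_\pi(0)=0$.

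**Lemma 1.** With sums taken over walks ending at $i$,
$$
z_i^\mu(r)=\sum_\pi\alpha_\pi(r)e^{\mu\tau(\pi)},\qquad w_i(r;b)=\sum_{\tau(\pi)>b}\alpha_\pi(r). \tag{6}
$$
In particular, $w_i(r;b)\le e^{-\mu b}z_i^\mu(r)$ for $\mu\ge0$.

**Proof.** In discrete time, the sums are finite. In continuous time, the walks with $k$ edges contribute at most $e^{Cr}(Cr)^k/k!$, so the sums converge locally uniformly. Splitting each walk at its last edge shows that they satisfy the equations defining $z^\mu$ and $w$. The inequality follows from $e^{\mu(\tau(\pi)-b)}\ge1$ for $\tau(\pi)>b$. $\square$

Thus $E_i(t)$ is the total influence on $x_i(t)$ of the walks that a message cannot traverse by time $t$.

### 3.2 The relaxation predictor

Choose $\mu\ge0$ and $\sigma>\lambda(\mu)$. Put $\bar\sigma=\sigma$ in continuous time and $\bar\sigma=e^\sigma$ in discrete time. Let $\nu$ be any positive multiple of $(\bar\sigma I-M_\mu)^{-1}\mathbf 1$. Then $\nu>0$ and $M_\mu\nu<\bar\sigma\nu$ entrywise. Hence, for some $\theta>0$ and all $i$,
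$$
s_i\nu_i+(1+\theta)\sum_{j\in\mathcal N_i}\ell_{ij}e^{\mu\tau_{ij}}\nu_j\le\bar\sigma\nu_i. \tag{7}
$$
Set $\omega_i(r;b)=\nu_ie^{\sigma r-\mu b}$.

Each packet describes a trajectory. Let $\Xi_j^b$ be the latest packet sent by agent $j$ at or before time $b$, with $\Xi_j^b=0$ for $b<0$. At time $b\ge0$, agent $i$ can solve
$$
\delta\xi_i^b=-a_i\xi_i^b+f_i\big(\xi_i^b,(\Xi_j^{b-\tau_{ij}})_{j\in\mathcal N_i}\big),\qquad \xi_i^b(0)=x_i(0). \tag{8}
$$
Its estimate is $\hat x_i(t)=\xi_i^t(t)$.

Let $\mathcal S$ be the set of nonnegative integer combinations of the delays. At each $b\in\mathcal S$, agent $i$ sends a packet satisfying, for all $r\in\mathbb T$,
$$
|\Xi_i^b(r)|\le z_i(r),\qquad |\Xi_i^b(r)-\xi_i^b(r)|\le\theta\,\omega_i(r;b+\tau_{\max}). \tag{9}
$$

**Lemma 2.** Let Assumption 1 hold. The packets can be encoded so that the load up to $t$ is at most $C(t)\,n$, where $C(t)=O((t+1)^3)$ in discrete time. Moreover,
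$$
|\xi_i^b(r)-x_i(r)|\le w_i(r;b)+\omega_i(r;b),\qquad b\ge0, \tag{10}
$$
$$
|\Xi_i^b(r)-x_i(r)|\le w_i(r;b)+(1+\theta)\,\omega_i(r;b)\qquad\text{for all }b. \tag{11}
$$

**Proof.** First, we construct the packets. If the earlier packets satisfy (9), then (3) gives $|\xi_i^b|\le z_i$. Since $\lambda(0)\le\lambda(\mu)<\sigma$, we have $z_i(r)\le Ce^{\sigma_0r}$ for some $\sigma_0<\sigma$. Hence there is a constant $H$ such that the tolerance in (9) exceeds $z_i(r)$ for $r\ge H(b+1)$. The packet is set to zero there.

On the remaining interval, each coordinate of $\xi_i^b$ is bounded independently of $n$. In continuous time, so is its derivative. Sample each coordinate on a fixed fine grid, round and hold the samples, and clip the result to $[-z_i(r),z_i(r)]$. Clipping does not increase the error. This achieves (9) with a number of bits per coordinate that is independent of $n$.

The set $\mathcal S\cap[0,t]$ is finite, which gives the load $C(t)n$. In discrete time, each coordinate needs $O(b+1)$ samples of $O(b+1)$ bits, and summing over $b\le t$ gives the cubic bound.

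Next, we bound the error. Packets arrive only at times in $\mathcal S$, so $\xi_i^b$ does not change between these times. Consecutive elements of $\mathcal S$ differ by at most $\tau_{\max}$. Therefore $|\Xi_i^b-\xi_i^b|\le\theta\omega_i(\cdot\,;b)$ for all $b\ge0$, and (10) implies (11).

For $b<0$, (11) holds because $|x_i|\le z_i$. Suppose that (11) holds at the times $b-\tau_{ij}$. By (5) and (7), we may apply (3) with $\psi=w_i(\cdot\,;b)+\omega_i(\cdot\,;b)$, which gives (10) at $b$. Induction in steps of the smallest delay finishes the proof. $\square$

## 4. The exact limit of delay compensation

### 4.1 Look-up maps and hidden labels

The first lemma stores an arbitrary table in a map of gain one, without attenuating the signal.

**Lemma 3.** For $h:\{\pm1\}^m\to[-1,1]^m$, define
$$
\Phi_h(y)=\Big(\min_k|y_k|\Big)\,h(\operatorname{sgn}y),\qquad y\in\mathbb R^m,
$$
where $\operatorname{sgn}0=1$. Then $\Phi_h$ is $1$-Lipschitz, and $\Phi_h(\alpha p)=\alpha h(p)$ for $\alpha\ge0$ and $p\in\{\pm1\}^m$.

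**Proof.** The identity is immediate. If $y$ and $y'$ have the same signs, the Lipschitz bound follows from that of $\min_k|y_k|$. If their signs differ in coordinate $l$, then
$$
|y-y'|\ge|y_l|+|y_l'|\ge|\Phi_h(y)|+|\Phi_h(y')|. \qquad\square
$$

Now fix an agent $i$ and a time $t\in\mathbb T$. A *vertex* is a pair $v=(j,b)$, with *owner* $j$ and *level* $b\le t$. Levels are integers in discrete time. The vertex is a *source* if $b<0$ and is *inner* otherwise. The *parents* of an inner vertex $(j,b)$ are the vertices $(k,b-\tau_{jk})$, $k\in\mathcal N_j$. Let $V$ be a set of $D<\infty$ vertices that contains $v^*=(i,t)$ and the parents of all its inner vertices.

A *labeling* $P$ assigns a vector $P_v\in\{\pm1\}^m$ to each $v\in V$. A *row* for an inner vertex $v$ consists of one label for $v$ and one for each parent. The set $\Sigma_v$ of rows has at most $2^{Nm}$ elements. The row given by $P$ is the *true row*. A *list* for $v$ is a sequence of $Q$ rows. It is *regular* if no two of its rows give the same label to the same parent.

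The *data* of agent $j$ are a label for each of its sources and a regular list for each of its inner vertices. The data *conform* to $P$ if the source labels are those of $P$ and every list contains its true row.

The data of agent $j$ define a map $g_{v,k}:\{\pm1\}^m\to\{\pm1\}^m$ for each $v=(j,b)$ and $k\in\mathcal N_j$:

- If $v$ is inner, $g_{v,k}$ sends the label of the parent owned by $k$ in each row to the label of $v$ in that row. All other arguments are sent to $\mathbf 1$.
- If $v$ is a source, $g_{v,k}$ is constant and equal to the label of $v$.

For conforming data, whenever both vertices lie in $V$,
$$
g_{(j,b),k}\big(P_{(k,b-\tau_{jk})}\big)=P_{(j,b)}. \tag{12}
$$

An agent holds the true row but does not know its position. The next lemma shows that a protocol of small load cannot identify the label of $v^*$ in time.

**Lemma 4.** Let Assumption 1 hold. For an integer $B\ge0$, put $K=D(B+Nm+3)$ and $Q=9D^2K$, and assume
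$$
2^m\ge NDQ^2. \tag{13}
$$
Suppose that each pair $(f_j,x_j(0))$ is a function of the data of agent $j$, and that all data yield networks in $\mathcal C_n$. Fix a coordinate of $x_i$ and a protocol of load at most $B$ up to $t$.

Then there are a labeling $P$ and conforming data for which this coordinate of $\hat x_i(t)$, multiplied by the first entry of $P_{v^*}$, is nonpositive.

**Proof.** Draw all labels $P_v$ independently and uniformly, and give each agent its source labels. Let $\Omega_j$ be the product of the sets $\Sigma_v^Q$ over the inner vertices of agent $j$. We maintain a nonempty set $R_j\subseteq\Omega_j$. Initially it consists of the elements whose lists are all regular. By (13), the excluded fraction is at most $ND\binom Q2 2^{-m}\le1/2$.

*The adversary.* Process the inner vertices in nondecreasing order of level, breaking all ties below by fixed rules. At $v=(j,b)$, perform two steps.

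**Step 1.** The signals that reach $j$ by time $b$ have already been fixed at the inner parents of $v$. Hence each element of $R_j$ determines the signals sent by $j$ during $[0,b]$. Partition $R_j$ according to these signals, keep a largest class, and fix its signals. At $v^*$, also choose $\chi\in\{\pm1\}$ such that $\chi$ times the given coordinate of $\hat x_i(t)$ is nonnegative on at least half of this class, and keep that part.

**Step 2.** For a uniform element of $R_j$, choose a position in the list of $v$ whose row has the largest entropy. Let $R'\subseteq R_j$ consist of the elements that have the true row at this position. If $R'$ contains at least a fraction $1/(2\,\#\Sigma_v)$ of $R_j$, replace $R_j$ by $R'$. Otherwise, declare a *failure* and leave $R_j$ unchanged.

By induction over the processed vertices, every selection from the current sets $R_1,\dots,R_N$ gives a network that produces all signals fixed so far. Each class in Step 1 therefore corresponds to part of an actual transcript, so there are at most $2^B$ classes. Consequently, the density of every $R_j$ in $\Omega_j$ stays at least
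$$
2^{-2}\big(2^{-B}2^{-Nm-1}\big)^D\ge2^{-K}. \tag{14}
$$

*Causality.* We claim that the outcome of Step 1 at $(j,b)$ depends only on the labels $P_{(k,\beta)}$ with
$$
\beta+d_{jk}<b. \tag{15}
$$
We argue by induction. The outcome is determined by three items:

1. The source labels of $j$. These satisfy $\beta<0\le b$.
2. The outcome of both steps at the previous inner vertex $(j,b')$ of this agent, if there is one. By induction and the definition of a row, it involves only labels with $\beta+d_{jk}\le b'<b$.
3. The signals fixed in Step 1 at the inner parents $(l,b-\tau_{jl})$. They involve only labels with $\beta+d_{lk}<b-\tau_{jl}$. Since $d_{jk}\le\tau_{jl}+d_{lk}$, these satisfy (15).

This proves the claim. By Assumption 1, the vertex $(j,b)$ and all its parents satisfy $\beta+d_{jk}=b$. Hence the true row is uniform on $\Sigma_v$ and independent of the outcome of Step 1 at $v$.

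*Probability of failure.* Condition on this outcome. By (14) and subadditivity of entropy, the row at the chosen position has entropy at least $\log_2\#\Sigma_v-K/Q$. By Pinsker's inequality, its law is within total variation distance $\sqrt{K/(2Q)}$ of the uniform law.

If a fraction $\varrho$ of the rows have probability below $1/(2\,\#\Sigma_v)$, this distance is at least $\varrho/2$. The failure probability at $v$ is therefore at most $\sqrt{2K/Q}$. The probability of any failure is at most
$$
D\sqrt{2K/Q}=\sqrt2/3<1/2.
$$

Finally, $P_{v^*}$ is independent of $\chi$, so its first entry equals $-\chi$ with probability $1/2$. Some labeling has this property and causes no failure. For that labeling, any selection from the final sets $R_j$ gives the required data. $\square$

If the conclusion of Lemma 4 is false for a protocol, then (13) must fail when $B$ is its load rounded up. Its load is then at least
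$$
\frac{2^{m/2}}{9\sqrt N\,D^{7/2}}-Nm-4. \tag{16}
$$

### 4.2 Linear versus exponential load

**Theorem 1.** Let Assumption 1 hold, in continuous or discrete time. Fix an agent $i$, a time $t\in\mathbb T$ and $\varepsilon>0$.

(i) If $\varepsilon>E_i(t)$, then $B_i(n,t,\varepsilon)\le Cn$.

(ii) If $\varepsilon<E_i(t)$, then $B_i(n,t,\varepsilon)\ge2^{cn}$ for all large $n$.

(iii) If $t\ge d_{ij}$ for every $j$ with $d_{ij}<\infty$, then $B_i(n,t,\varepsilon)\le2^{Cn}$.

The constants may depend on $t$ and $\varepsilon$.

**Proof.** For (i), apply Lemma 2 with $\nu$ so small that $\omega_i(t;t)\le\varepsilon-E_i(t)$.

For (ii), let $V$ be the smallest vertex set allowed in Section 4.1. It is finite because the delays are positive. Put $m=\lfloor(n-1)/D\rfloor$. The state of agent $j$ consists of a scalar $\zeta_j$, a block $y_v\in\mathbb R^m$ for each vertex $v$ that it owns, and unused coordinates. Define
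$$
f_j=\ell_{jj}x_j+\sum_{k\in\mathcal N_j}\ell_{jk}F_{jk}(x_k),
$$
where the components of $F_{jk}(x_k)$ are

- $\zeta_k$ in the scalar coordinate;
- $\zeta_kP_v$ in the block of a source $v$;
- $\Phi_{g_{v,k}}\big(y_{(k,b-\tau_{jk})}\big)$ in the block of an inner vertex $v=(j,b)$;
- zero in the unused coordinates.

Initially, $\zeta_j=1$, $y_v=P_v$ for sources, and all other coordinates vanish. By Lemma 3, each $F_{jk}$ is $1$-Lipschitz and vanishes at zero. So the network lies in $\mathcal C_n$, and $(f_j,x_j(0))$ depends only on the data of agent $j$.

For conforming data, (5), (12) and Lemma 3 show by substitution that the solution of (1) is
$$
\zeta_j(r)=z_j(r),\qquad y_{(j,b)}(r)=w_j(r;b)\,P_{(j,b)}.
$$
In particular, $y_{v^*}(t)=E_i(t)P_{v^*}$. Apply Lemma 4 to the first coordinate of this block. Its conclusion forces an error of at least $E_i(t)>\varepsilon$. Hence $B_i(n,t,\varepsilon)$ is at least (16), which proves (ii).

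For (iii), all trajectories of $\mathcal C_n$ on $[0,t]$ lie in a box whose radius is independent of $n$. At time zero, each agent sends its initial state and the values of $f_j$ on an $\eta$-net of this box, all rounded to accuracy $\eta$. The messages are relayed. For fixed $\eta$, the load is $2^{O(n)}$.

By time $t$, agent $i$ has the messages of all agents that can influence it. It selects any network in $\mathcal C_n$ consistent with them and outputs the corresponding state. For these agents, the selected and true initial states and vector fields differ by $O(\eta)$ on the box. Grönwall's inequality, or its discrete version, bounds the error by $C\eta$. Choose $\eta\le\varepsilon/C$. $\square$

**Remark 2 (Acyclic and cyclic graphs).** On an acyclic graph, (6) gives $E_i(t)=0$ once $t$ reaches the largest delay of a path into $i$. This is the longest-path time of [7, Lemma 1]. From then on, every positive accuracy costs $O(n)$ bits, also for nonlinear agents and in continuous time. If instead $i$ lies on a cycle of positive gains in continuous time, then $E_i(t)>0$ for all $t>0$. Theorem 1 thus measures the cyclic obstruction noticed in [7], for all protocols on the class (2).

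## 5. Delay threshold and predictor feedback

### 5.1 The threshold for asymptotic compensation

Consider a family of protocols, one for each $n$. Call it *subexponential* if its load up to each fixed time is $2^{o(n)}$. It achieves *asymptotic compensation* if, for every $i$,
$$
\lim_{t\to\infty}\ \sup_n\ \sup_{\mathcal C_n}|\hat x_i(t)-x_i(t)|=0.
$$

**Assumption 2.** The edges of positive gain form a strongly connected graph on all $N$ nodes. In discrete time, at least one of them has delay two or more.

**Theorem 2.** Let Assumption 1 hold.

(i) If $\kappa<0$, the predictor (8)–(9), with suitable $\mu$ and $\sigma$, achieves asymptotic compensation at an exponential rate. Its load up to each fixed time is $O(n)$.

(ii) Under Assumption 2, for every $i$,
$$
\lim_{t\to\infty}\frac1t\ln E_i(t)=\kappa. \tag{17}
$$
If moreover $\kappa>0$, no subexponential family achieves asymptotic compensation. Its worst-case error over all $n$ is at least $e^{(\kappa-o(1))t}$.

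**Proof.** For $\mu\ge0$ and $\sigma>\lambda(\mu)$, Lemma 1 gives
$$
w_i(r;b)\le Ce^{\sigma r-\mu b}. \tag{18}
$$
If $\kappa<0$, we can choose $\lambda(\mu)<\sigma<\mu$, and (10) proves (i). The bound (18) also shows that the upper limit in (17) is at most $\kappa$.

For the lower limit, we use the standard change of measure from large deviations [21]. Under Assumption 2, $M_\mu$ is irreducible. Bounding $\mathbf 1$ between multiples of its Perron eigenvector gives
$$
c\,e^{\lambda(\mu)t}\le z_i^\mu(t)\le Ce^{\lambda(\mu)t}, \tag{19}
$$
with constants depending on $\mu$. By (6) and (19), $\lambda$ is a limit of convex functions and is therefore convex. It is analytic because the Perron eigenvalue is simple.

Take a cycle of positive gains with mean delay $\bar\tau$. In discrete time, we can choose it with $\bar\tau>1$, and then $\lambda(\mu)\ge\mu\bar\tau-C$. In continuous time, $\lambda(\mu)\ge ce^{\mu\bar\tau}-C$. In both cases,
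$$
\mu^*=\inf\{\mu\ge0:\lambda'(\mu)>1\}
$$
is finite.

Fix $\mu>\mu^*$ and $0<\eta<\lambda'(\mu)-1$. Give each walk ending at $i$ the probability $\alpha_\pi(t)e^{\mu\tau(\pi)}/z_i^\mu(t)$. By Markov's inequality and (19), for $h>0$, the probability that $|\tau(\pi)/t-\lambda'(\mu)|>\eta$ is at most
$$
C\sum_{\pm}\exp\Big(t\big[\lambda(\mu\pm h)-\lambda(\mu)\mp h\lambda'(\mu)-h\eta\big]\Big).
$$
For small fixed $h$, this tends to zero. All other walks have $t<\tau(\pi)\le(\lambda'(\mu)+\eta)t$. Hence, for large $t$,
$$
E_i(t)\ge\tfrac12\,z_i^\mu(t)\,e^{-\mu(\lambda'(\mu)+\eta)t}.
$$
Let $t\to\infty$, then $\eta\downarrow0$, and then $\mu\downarrow\mu^*$. The lower limit in (17) is at least $\lambda(\mu^*)-\mu^*\lambda'(\mu^*)$. Either $\mu^*=0$ or $\lambda'(\mu^*)=1$, so this equals $\lambda(\mu^*)-\mu^*\ge\kappa$. This proves (17).

By Theorem 1(ii), a subexponential family has worst-case error at least $E_i(t)$ at each $t$. The last assertion follows. $\square$

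### 5.2 Communication load over long horizons

The constants in Theorem 1 depend on $t$. In discrete time, this dependence can be made polynomial. The lower bound reuses a fixed number of blocks. The upper bound combines zooming quantization [22] with repeated coarse simulation, in the spirit of the parareal method [23].

**Theorem 3.** Let time be discrete, let Assumptions 1 and 2 hold, and fix $i$ and $\gamma\in\mathbb R$. Put $\Delta=\max_{j,k}d_{jk}$. The following bounds hold for all $n$, with constants independent of $n$ and $t$.

(i) If $\gamma>\kappa$, then $B_i(n,t,e^{\gamma t})\le Cnt^3$ for all large $t$.

(ii) If $\gamma<\kappa$, there is an integer $T\ge1$ such that, for all positive multiples $t$ of $T$,
$$
B_i(n,t,e^{\gamma t})\ge c\,2^{cn}t^{-4}-Cn.
$$

(iii) For every $\gamma$ and all $t\ge\Delta$, we have $B_i(n,t,e^{\gamma t})\le2^{Cn}t^3$.

**Proof.** Part (i) follows from Lemma 2 and (18), with $\lambda(\mu)<\sigma<\mu+\gamma$.

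*Part (ii).* Add a loop at each node $j$, with gain $\ell_{jj}$ and delay $\tau_{jj}=0$. The weight of a walk is now the product of its gains. By (6), $E_i(t_0)$ is the total weight of the $t_0$-step walks into $i$ whose delay exceeds $t_0$.

Group these walks by initial node and delay. There are at most $N\tau_{\max}t_0$ groups. Prefix the heaviest group with a path of positive gains from $i$ to its initial node. This path has fewer than $N$ edges, each of delay at least one. We obtain closed walks at $i$ with a common length $T\in[t_0,t_0+N)$, a common delay $U>T$, and total weight $G\ge cE_i(t_0)/t_0$. By (17), we can fix $t_0$ so that $G>e^{\gamma T}$.

Let $t=qT$, $b_0=t-qU<0$ and $W=U+1$. For $0\le r\le t$, define the window
$$
I_r=\big\{b\in\mathbb Z:\ b\le t,\ \ 0\le b-b_0-\lfloor r/T\rfloor U\le U\big\}.
$$
Its elements are distinct modulo $W$. Let $V$ consist of all vertices with integer levels in $[b_0-\tau_{\max},t]$, so that $D=O(t)$.

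Put $m'=\lceil\log_2(t+1)\rceil$ and $m=\lfloor n/W\rfloor-m'$. If $m<1$, then $2^{n/(2W)}\le2\sqrt{t+1}$, and the asserted bound is trivial for suitable constants. So assume $m\ge1$. Encode each $r\in\{0,\dots,t\}$ by a distinct tag $\langle r\rangle\in\{\pm1\}^{m'}$.

Agent $j$ has $W$ blocks $y_{j,\rho}\in\mathbb R^{m+m'}$, indexed by the residues $\rho$ modulo $W$. Its other coordinates stay zero. The dynamics are
$$
\delta y_{j,\rho}=\sum_{k\in\mathcal N_j\cup\{j\}}\ell_{jk}\,\Phi_{h_{j,k,\rho}}\big(y_{k,\rho-\tau_{jk}}\big).
$$
To define the tables, let $g_{v,j}$ be the identity for vertices $v$ owned by $j$. Set
$$
h_{j,k,\rho}\big(p,\langle r\rangle\big)=\big(g_{(j,b),k}(p),\langle r+1\rangle\big)
$$
if $r<t$ and some $b\in I_{r+1}$ satisfies $b\equiv\rho \pmod W$ and $b-\tau_{jk}\in I_r$. In all other cases, set $h_{j,k,\rho}=0$. Initially, $y_{i,b_0}=(P_{(i,b_0)},\langle0\rangle)$, and all other blocks vanish. This network lies in $\mathcal C_n$ by Lemma 3. Since $(i,b_0)$ is a source, each agent's model and initial state depend only on its own data.

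Define the level of a walk from $i$ as $b_0$ plus its accumulated delay. Let $\alpha_j(r,b)$ be the total weight of the $r$-step walks from $i$ to $j$ that end at level $b$ and whose level lies in $I_{r'}$ after each step $r'\le r$. For conforming data, induction on $r$ using (12) gives
$$
y_{j,b}(r)=\alpha_j(r,b)\,\big(P_{(j,b)},\langle r\rangle\big),\qquad b\in I_r.
$$
Every concatenation of $q$ of the chosen closed walks respects the windows. Thus $\alpha_i(t,t)\ge G^q>e^{\gamma t}$.

Lemma 4, applied to the first coordinate of $y_{i,t}$, shows that $B_i(n,t,e^{\gamma t})$ is at least (16). Since $D=O(t)$ and $2^{m/2}\ge c\,2^{n/(2W)}t^{-1/2}$, part (ii) follows.

*Part (iii).* Choose $\Lambda\ge2$ such that $(f_1,\dots,f_N)$ is $\Lambda/2$-Lipschitz for all networks in the class. For $0<\vartheta<1$, put $\epsilon_p(r)=\vartheta^p\Lambda^r$.

The protocol runs in rounds of duration $\Delta$. After round $p$, all agents know a common sequence $X^p$ with $|X^p(r)-x(r)|\le\epsilon_p(r)$ for $r\le t$. Initially, $X^0=0$.

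In round $p+1$, agent $j$ sends the following to all agents, by relaying:

- its initial state, to accuracy $\vartheta^{p+1}$;
- for each $r<t$, the values of $f_j$ to accuracy $\vartheta\epsilon_p(r)/2$, on a common $\vartheta\epsilon_p(r)/2$-net of the box with center $X^p(r)$ and radius $\epsilon_p(r)$.

Let $X^{p+1}(0)$ be the rounded initial state. To obtain $X^{p+1}(r+1)$, clip $X^{p+1}(r)$ to this box and read the tables at a nearest net point. The box contains $x(r)$, so clipping does not increase the error. By induction on $r$,
$$
|X^{p+1}(r+1)-x(r+1)|\le\frac\Lambda2\Big(\vartheta+\frac\vartheta2\Big)\epsilon_p(r)+\frac\vartheta2\,\epsilon_p(r)\le\epsilon_{p+1}(r+1).
$$

By time $t$, at least $t/(2\Delta)$ rounds are complete. The error is at most $(\vartheta^{1/(2\Delta)}\Lambda)^t$, which is at most $e^{\gamma t}$ for small $\vartheta$.

There are at most $Nt^2$ tables, each with $2^{O(n)}$ entries. An entry has magnitude $O(\Lambda^r)$ and accuracy $\vartheta^{p+1}\Lambda^r/2$, so it needs $O(nt)$ bits. This proves (iii). $\square$

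### 5.3 Predictor feedback and output synchronization

We now replace the neighbor states in (1) by the received predictions:
$$
\delta\bar x_i(t)=-a_i\bar x_i(t)+f_i\big(\bar x_i(t),(\Xi_j^{t-\tau_{ij}}(t))_{j\in\mathcal N_i}\big),\qquad \bar x_i(0)=x_i(0). \tag{20}
$$

**Theorem 4.** Let Assumption 1 hold and let $\kappa<0$. Suppose that all $s_i<0$ in continuous time, or all $s_i<1$ in discrete time. Choose $\lambda(\mu)<\sigma<\mu$ in the predictor. Then
$$
|\bar x_i(t)-x_i(t)|\le Ce^{-ct}
$$
for all $n$ and all networks in $\mathcal C_n$. In particular, if globally Lipschitz outputs of the agents synchronize along (1), they also synchronize along (20).

**Proof.** By (11) and (18), the neighbor inputs in (20) differ from those in (1) by at most $Ce^{(\sigma-\mu)t}$. By (3), $|\bar x_i-x_i|$ is bounded by the response of an exponentially stable scalar system to an exponentially decaying input. This gives the estimate. The assertion on outputs follows from the triangle inequality. $\square$

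**Remark 3.** The coupled network need not be contractive or stable. Conversely, agent $i$ can compute $\bar x_i$ from its own information, whatever signals it substitutes in (20). The lower bounds therefore apply to every feedback scheme of this form.

## 6. Examples and an epidemic application

### 6.1 Explicit thresholds

Both examples are in continuous time, under Assumptions 1 and 2.

**Uniform gains.** Suppose that $s_i=-\beta$, $\sum_{j\in\mathcal N_i}\ell_{ij}=L$ and $\tau_{ij}=\tau$ throughout. Then $\lambda(\mu)=-\beta+Le^{\mu\tau}$, and
$$
E_i(t)=e^{-\beta t}\sum_{k>t/\tau}\frac{(Lt)^k}{k!},\qquad
\kappa=\begin{cases}\dfrac{1+\ln(L\tau)}{\tau}-\beta,&L\tau<1,\\[2mm] L-\beta,&L\tau\ge1.\end{cases} \tag{21}
$$
Neither expression depends on the size or shape of the graph. For $\beta=0$, the threshold is $L\tau=1/e$.

**Gains of consensus type.** Suppose that $M_0\mathbf 1=0$, and let $p$ be the left null vector of $M_0$ with entries summing to one. Then $\lambda(0)=0$ and
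$$
\lambda'(0)=A:=\sum_i p_i\sum_{j\in\mathcal N_i}\ell_{ij}\tau_{ij}.
$$
By convexity, $\kappa<0$ exactly when $A<1$. If $A>1$, the concentration estimate in the proof of Theorem 2, taken at $\mu=0$, gives $E_i(t)\to1$. No subexponential family then does asymptotically better, in the worst case, than the estimate $\hat x_i=0$. For balanced graphs, the same number $A$ appears in the slowdown factor $1/(1+A)$ found in [5] for uncompensated networks.

### 6.2 Application to an SIS epidemic model

Consider $N$ regions with $n$ population groups each, and allow two-way mobility. The infected fractions $x_i\in[0,1]^n$ satisfy
$$
\dot x_i=-\gamma_0x_i+(\mathbf 1-x_i)\circ\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}x_j,
$$
where $\circ$ is the entrywise product. The nonnegative contact matrices $A_{ij}$ are known only to region $i$. Their induced norms satisfy $\|A_{ii}\|\le\beta_0$ and $\|A_{ij}\|\le\ell_{ij}$, with $\sum_{j\in\mathcal N_i}\ell_{ij}=L$.

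Clip the arguments of the infection term to $[0,1]^n$, which leaves the solutions unchanged. Let $f_i$ be this term plus $(\beta_0+L)x_i$, and let $a_i=\gamma_0+\beta_0+L$. The Jacobian of $f_i$ with respect to $x_i$ is nonnegative, with row sums at most $2\beta_0+L$. So (2) holds with $s_i=\beta_0-\gamma_0$.

Take $\beta_0=\gamma_0$, $L=0.05$ per day and a common reporting delay $\tau$. By (21), the predictor converges for every $\tau<1/(eL)\approx7.36$ days. For $\tau=2$ days, $E_i(10)<2.4\times10^{-5}$, whatever the numbers of regions and groups. Only the upper bounds apply to this particular model.

## 7. Concluding remarks

For Lipschitz agents with private models, the weight of late walks is the exact limit of delay compensation with subexponential load. This holds on every directed graph and in both time domains. Under Assumption 2, its growth rate gives a sharp delay threshold. In discrete time, the threshold can be passed, at a cost exponential in the state dimension.

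The scope of these results is limited in four ways:

- The lower bounds concern deterministic protocols and the maximum norm.
- They are worst-case over (2). They do not constrain classes with short descriptions, such as the linear observers of [7].
- The target is the delay-free trajectory from the true initial state, whereas [7] allows an initial transient to alter the state. Disturbances are not treated.
- In continuous time, the load of the predictor is linear in $n$, but its constant may grow exponentially with the horizon.

## References

[1] O. J. M. Smith. Closer control of loops with dead time. *Chemical Engineering Progress*, 53, 1957.

[2] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automatic Control*, 27, 1982.

[3] M. Krstic. *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.

[4] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automatic Control*, 49, 2004.

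[5] S. Jeong, J. G. Lee, and H. Shim. Emergent behavior is robust to communication delays at the cost of slower system evolution. arXiv:2608.09038, 2026.

[6] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

[7] Q. Fang, M. Diagne, and Y. Zhu. When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays. arXiv:2512.24735, 2025.

[8] E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Trans. Computer-Aided Design*, 1, 1982.

[9] D. Mitra. Asynchronous relaxations for the numerical solution of differential equations by parallel processors. *SIAM J. Scientific and Statistical Computing*, 8, 1987.

[10] E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. *Communications in Mathematical Physics*, 28, 1972.

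[11] R. J. Deissler and K. Kaneko. Velocity-dependent Lyapunov exponents as a measure of chaos for open-flow systems. *Physics Letters A*, 119, 1987.

[12] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[13] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control and Optimization*, 43, 2004.

[14] D. Liberzon and S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Automatic Control*, 63, 2018.

[15] M. Rotkowitz, R. Cogill, and S. Lall. Convexity of optimal control over networks with delays and arbitrary topology. *Int. J. Systems, Control and Communications*, 2, 2010.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 22, 1993.

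[17] X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

[18] D. Nanongkai, A. Das Sarma, and G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. In *Proc. PODC*, 2011.

[19] T. Roughgarden and O. Weinstein. On the communication complexity of approximate fixed points. In *Proc. FOCS*, 2016.

[20] A. Ganor, Karthik C. S., and D. Pálvölgyi. On communication complexity of fixed point computation. arXiv:1909.10958, 2019.

[21] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[22] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 45, 2000.

[23] J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris, Série I*, 332, 2001.
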